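# Paired Active Statistical Inference: Label-Free Scouting Is Optimal up to Constants for Every Linear Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Active statistical inference (ASI) uses a predictor to decide which labels to collect. Recent work stratifies the data and allocates the budget in a label-free scouting stage. We ask how few labels *any* method needs, given what is known about the predictor's reliability. Our answer covers every finite pool, every linear target (including least-squares coefficients), and every reliability model built from second-moment bounds on pairs of residuals. We construct a label-free design that samples points in pairs and is unbiased for every labeling. Its budget is within a universal constant of the best adaptive, possibly biased, procedure, up to an additive term counting the parameters. Choosing the pairs is a nonconvex problem, but we prove that an approximate local optimum suffices and find one with polynomially many convex–concave subproblems. The pointwise ASI estimator can be worse by an unbounded factor, whatever strata, sampling rule and learned predictor it uses.

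## 1 Introduction

Predictions are cheap and labels are expensive. ASI [24] labels each point with a probability set by the model's uncertainty, then removes the model's bias by inverse propensity weighting. Mohanty and Khanna [18] observe that a predictor's reliability varies across the data. Their method, AdaStrat-ASI, splits the pool into strata and uses a label-free scouting stage to imitate Neyman allocation. They give a sufficient condition for it to improve on ASI.

This leaves open how much improvement is available. Knowledge about reliability rarely takes the form of one partition. It may involve overlapping groups, uncertainty scores, and the fact that similar inputs receive similar errors. A method exploiting such knowledge might need to adapt to the labels, sample large clusters, or accept bias.

*How few labels does a given description of reliability require, and can label-free scouting reach that number while keeping inference valid?*

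We show that it can, provided that the sampling unit is a pair of points. We call the resulting method Pair-ASI. Our contributions are as follows.

- **Method.** A scouting algorithm chooses the pairs, their weights and a low-dimensional correction to the predictor. It uses no labels and stops after polynomially many rounds (Proposition 5.1).
- **Validity.** The estimator is unbiased even if the reliability model is false (Theorem 5.2). For bounded residuals it yields finite-sample confidence intervals (Theorem 5.3).
- **Optimality.** Suppose some procedure reaches mean squared error $\varepsilon^2$ with $n_b$ labels. Then Pair-ASI does so with $O(n_b+p+q)$ labels, where $q$ is the dimension of the target and $p$ counts unrestricted trend terms (Theorem 5.4). The constant does not depend on the pool, the model or the target. This also gives a formula for the label complexity (Corollary 5.5).
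- **Separation.** For a single regression coefficient, the pointwise ASI estimator can need $\varepsilon^{-2}$ labels where a constant number suffice (Proposition 6.1).

**Technical Overview.** A regression coefficient weights labels with both signs, so errors at related points can cancel. The difficulty is to rule out every more elaborate cancellation, involving many points at once. We describe a design by a fictitious experiment that observes pairs with noise. Among the experiments accurate enough for the target, we locally minimize the information revealed. Local optimality yields, by duality, a Lipschitz test function on which the target is large. We subtract a low-dimensional part of this function and modulate the remainder by a random quadratic form. The result is an admissible Gaussian residual that no small set of labels can explain. Thus a local optimum supplies both the design and its lower bound.

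## 2 Related Works

**ML-enabled Inference.** Prediction-powered inference [1], its stratified version [7], and ASI [24] combine predictions with a few labels. Later work makes the ASI sampling rule robust [15], optimizes it for the target [16], or localizes it to strata [18]. These works improve the rule within a chosen family of estimators. Our benchmark is the class of all procedures.

**Optimal Sampling Designs.** Neyman [19] and Godambe and Joshi [9] give optimal allocations for stratified and independent populations. Hájek [11] treats convex correlation on a line. Aronow and Lopatto [2] find the minimax unbiased strategy when each outcome lies in a known interval. Matched pairs are classical, and Kallus [12] proves their optimality for treatment assignment under Lipschitz models, where all outcomes are observed. We are not aware of a published constant-factor solution for arbitrary signed targets and arbitrary pairwise constraints.

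**Quadrature and Lower Bounds.** Effective dimension governs kernel quadrature bounds [3], and optimal Sobolev rates are known for integration on manifolds [10]. That adaptivity is of little use against a Gaussian prior is classical [21]. This fact does not identify the optimal error or design, nor does it bound the cost of unbiasedness.

We borrow several tools. The quadratic modulation is a vector-valued form of Vybíral's Schur product technique [23, 14]. Lemma B.3 is a regularized form of the radial isotropy of Tyler [22] and Forster [8]. The scouting iteration is a damped minimax version of the log-determinant heuristic [6]. The regression step is due to Dolbeault and Chkifa [5].

## 3 Preliminaries

**Problem Setup.** The pool $X_1,\dots,X_n$ and the prediction vector $f\in\mathbb R^n$ are fixed. The labels $Y\in\mathbb R^n$ are unknown, and $r=Y-f$ is the residual. The target is
$$\theta^*=A^\top Y\in\mathbb R^q,$$
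where $A\neq0$ is known and has rows $a_i$. The mean has $a_i=1/n$. Least squares has $A=X(X^\top X)^{-1}$.

A *procedure* queries labels one at a time, using randomization and all earlier labels, and outputs $\hat\theta$. It has *budget* $n_b$ if its expected number of queries is at most $n_b$ for every $Y$. It is *label-free* if its queries do not depend on $Y$.

**Active Statistical Estimator.** For these targets, ASI and AdaStrat-ASI output
$$\sum_{i=1}^n a_i\Big[f_i+\hat r_i+\frac{\xi_i}{\pi_i}(r_i-\hat r_i)\Big],\qquad \xi_i\sim\mathrm{Bern}(\pi_i),\quad \pi_i>0,\tag{1}$$
with $\hat r_i=0$. A nonzero $\hat r_i$ represents a learned correction to the predictor.

**Reliability Models.** A *pair contrast* is a vector $b\in\mathbb R^n$ with at most two nonzero entries. Let $\mathcal P$ be the cone of finite sums $\sum_e b_eb_e^\top$ of pair contrasts. These are the matrices of factor width two [4], that is, sums of positive semidefinite $2\times2$ principal blocks.

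**Definition 3.1.** A *reliability model* consists of a subspace $\mathcal T\subset\mathbb R^n$ of dimension $p\ge0$ and matrices $Q_1,\dots,Q_K\in\mathcal P$ with $\sum_kQ_k\succ0$. A law for $r$ is *admissible* if $r=\tau+\rho$, where $\tau\in\mathcal T$ and
$$\mathbb E[\rho^\top Q_k\rho]\le1\qquad(k=1,\dots,K).$$

No independence or centering is assumed. The trend $\tau$ allows arbitrary bias along known features. The constraints may combine any of the following:

- uncertainty bounds on individual points, and the stratum-wise mean squared error bounds of [18];
- bounds on the within-stratum variance of $\rho_i$ or of the gradient residuals $X_i\rho_i$, for any number of overlapping stratifications, since a variance is an average of squared pairwise differences;
- smoothness in any metric or on any graph, for raw or standardized residuals;
- bounds $\mathbb E(\rho_i-\gamma\rho_j)^2\le\delta^2$, with $\gamma$ of either sign.

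The *risk* of a procedure is the supremum of $\mathbb E\|\hat\theta-\theta^*\|^2$ over admissible laws. The *label complexity* $n^*(\varepsilon)$ is the infimum of the budgets of procedures with risk at most $\varepsilon^2$. The possible second-moment matrices of $\rho$ form the compact convex set
$$\mathcal G=\{\Gamma\succeq0:\operatorname{Tr}(Q_k\Gamma)\le1\text{ for all }k\}.$$

**Plans.** A *plan* is an element of the convex set
$$\mathcal V=\{V\in\mathcal P:\ V\succ0,\ \operatorname{Tr}(A^\top V^{-1}A)\le\varepsilon^2\}.$$
For $V=\sum_eb_eb_e^\top$, imagine observing every $\langle b_e,r\rangle$ with unit noise. The constraint says that least squares in this experiment estimates $\theta^*$ to accuracy $\varepsilon$. Define
$$J(\Gamma,V)=\log\det(I+\Gamma V),\qquad J^*(V)=\max_{\Gamma\in\mathcal G}J(\Gamma,V),$$
$$\Lambda(\Gamma,V)=(I+\Gamma V)^{-1}\Gamma,\qquad d(\Gamma,V)=\operatorname{Tr}(\Lambda(\Gamma,V) V).$$
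For a Gaussian residual with covariance $\Gamma$, the experiment reveals information $J/2$, leaves posterior covariance $\Lambda$, and has effective dimension $d$. Note that $0\preceq\Lambda\preceq\Gamma$ and $\Lambda\preceq V^{-1}$.

## 4 Main Algorithm

We keep the three stages of [18]. Appendix A summarizes them.

### 4.1 Scouting Stage

Start from $V=\varepsilon^{-2}\|A\|_F^2I$. Given the current plan $V$, set
$$\Phi_V(\Gamma,V')=J(\Gamma,V)+\tfrac12\operatorname{Tr}\big[\Lambda(\Gamma,V)(V'-V)\big].$$
Find $\hat\Gamma\in\mathcal G$ and $V^+\in\mathcal V$ such that
$$\max_{\Gamma\in\mathcal G}\Phi_V(\Gamma,V^+)-\inf_{V'\in\mathcal V}\Phi_V(\hat\Gamma,V')\le\tfrac12.\tag{2}$$
If replacing $V$ by $(V+V^+)/2$ lowers $J^*$ by at least $1/2$, do so and repeat. Otherwise return $(V,\hat\Gamma)$. From now on, $d=d(\hat\Gamma,V)$ refers to the returned pair.

### 4.2 Attacking Stage

Write $V=W^\top W$, where the rows $b_e^\top$ of $W$ are nonzero pair contrasts. Put $z=Wr$ and $g=WV^{-1}A$, with rows $g_e$. Then
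$$A=W^\top g,\qquad \|g\|_F\le\varepsilon,\qquad \theta^*=A^\top f+\sum_eg_ez_e.\tag{3}$$
Observing one coordinate $z_e$ costs at most two labels. Let $U_0$ be the span of the eigenvectors of $W\hat\Gamma W^\top$ with eigenvalue at least one, and let $U=U_0+W\mathcal T$. We use the following published result.

**Fact 4.1** ([5, Theorem 1.1, Eq. (1)], with oversampling ratio 16). For every $k$-dimensional subspace $U$ of a Euclidean coordinate space, there is a random weighted selection of at most $16k$ coordinates, whose law depends only on $U$, with the following property. For every $z$, the weighted least-squares fit $\hat z\in U$ on these coordinates satisfies $\mathbb E\|z-\hat z\|^2\le9\operatorname{dist}(z,U)^2$.

The first sample is this selection. The second sample consists of $M=\lceil126(d+1)\rceil$ independent indices $e_t$, drawn with probabilities $\pi_e=\|g_e\|^2/\|g\|_F^2$. Both samples are drawn before any label is seen.

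### 4.3 Final Estimation

Compute $\hat z$ from the first sample and output
$$\hat\theta=A^\top f+\sum_eg_e\hat z_e+\frac1M\sum_{t=1}^M\frac{g_{e_t}(z_{e_t}-\hat z_{e_t})}{\pi_{e_t}}.\tag{4}$$

## 5 Theoretical Analysis

We first treat termination and validity, then optimality. Throughout, $C$ denotes a universal constant. Proofs are in Appendix B.

**Proposition 5.1.** *The function $\Phi_V$ is concave in $\Gamma$ and affine in $V'$, and (2) has a solution. Let $\gamma=\max_{\Gamma\in\mathcal G}\operatorname{Tr}(\Gamma)/n$. Scouting stops within $1+2n\log(1+\gamma\|A\|_F^2/\varepsilon^2)$ rounds, and its output satisfies*
$$J(\hat\Gamma,V)\ge J^*(V)-1,\tag{S1}$$
$$\operatorname{Tr}\big[\Lambda(\hat\Gamma,V)V'\big]\ge d-2\quad\text{for all }V'\in\mathcal V.\tag{S2}$$

Condition (S1) gives the upper bound, and (S2) gives the lower bound.

**Theorem 5.2.** *Pair-ASI is label-free and unbiased for every $Y\in\mathbb R^n$. It never uses more than $320(d+p+1)$ labels, and its risk is at most $\varepsilon^2$.*

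**Theorem 5.3.** *Let $a$ be a column of $A$, let $\alpha\in(0,1)$, and let $M\ge126(d+1)$. There is a label-free second sample of $M$ pairs, and an interval computed from the two samples, that covers $\langle a,Y\rangle$ with probability at least $1-\alpha$ for every $r\in[-1,1]^n$. Under any admissible law on $[-1,1]^n$, its expected half-width is at most*
$$2\varepsilon\sqrt{\log(4/\alpha)}+\frac{19\|a\|_1\log(4/\alpha)}{M-1}.$$

A wrong reliability model can therefore widen the interval, but cannot break its coverage. We now state the main result.

**Theorem 5.4 (Optimality).** *For every pool, reliability model, target $A$ and accuracy $\varepsilon>0$,*
$$d\le2312\,(n^*(\varepsilon)+q).$$
*Consequently Pair-ASI has risk at most $\varepsilon^2$ and uses at most $C(n^*(\varepsilon)+p+q)$ labels.*

The competitor defining $n^*$ may be sequential, nonlinear and biased. It may sample clusters of any size and use unlimited computation. Once the budget exceeds $p+q$, all these freedoms together save only a constant factor.

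**Corollary 5.5.** *Let $D(\varepsilon)=\inf_{V\in\mathcal V}\max_{\Gamma\in\mathcal G}d(\Gamma,V)$. Then*
$$C^{-1}D(\varepsilon)-q\ \le\ n^*(\varepsilon)\ \le\ C\,(D(\varepsilon)+p+1).$$

The conclusion does not depend on treating labels as random. Define $n^{\rm fix}(\varepsilon)$ like $n^*(\varepsilon)$, but require accuracy only for fixed $r=\tau+\rho$ with $\tau\in\mathcal T$ and $\max_k\rho^\top Q_k\rho\le1$.

**Theorem 5.6.** *Pair-ASI uses at most $C\log(2K)\,(n^{\rm fix}(\varepsilon)+p+q)$ labels.*

For a single constraint, such as a Sobolev ball on an arbitrary weighted graph, the loss is again a constant. The guarantee also transfers to well-conditioned canonical generalized linear models, including ridge-penalized ones.

**Corollary 5.7.** *Let $\theta^*$ minimize $\Psi(\theta)-\frac1n\sum_iY_iX_i^\top\theta$ over $\mathbb R^q$, where $\Psi$ is known and $0\prec H\preceq\nabla^2\Psi\preceq\kappa H$ everywhere. Suppose some procedure with budget $n_b$ has $\mathbb E\|H^{1/2}(\hat\theta-\theta^*)\|^2\le\varepsilon^2$ under all admissible laws. Then a plug-in estimator based on Pair-ASI does so with $C\kappa^2(n_b+p+q)$ labels.*

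## 6 Examples

**Neyman Allocation.** Consider the mean, with mean squared error at most $\sigma_k^2$ on a stratum of size $n_k$. Take $V$ diagonal and equal to $v_k$ on stratum $k$. By concavity and symmetry, $d(\cdot,V)$ is maximized at the diagonal $\Gamma$ with entries $\sigma_k^2$. With $\pi_k=\sigma_k^2v_k/(1+\sigma_k^2v_k)$,
$$d(\Gamma,V)=\sum_kn_k\pi_k,\qquad \operatorname{Tr}(A^\top V^{-1}A)=\frac1{n^2}\sum_kn_k\sigma_k^2\Big(\frac1{\pi_k}-1\Big).$$
These are exactly the expected label count and the worst-case variance of stratified ASI. The problem defining $D(\varepsilon)$ therefore extends Neyman's allocation problem.

**A Regression Coefficient.** Let the pool consist of $n/2$ twins $(i,i')$, such as similar texts with and without a hedge. The least-squares coefficient of the hedge indicator is the difference of the group means, so $a_i=2/n$ and $a_{i'}=-2/n$. Let $\mathcal T$ be spanned by the indicator. Assume $\mathbb E\rho_j^2\le1$ for all $j$, and $\mathbb E(\rho_i-\rho_{i'})^2\le\delta^2$ for twins.

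Call a procedure *pointwise* if it visits every point once, in any adaptive order, and outputs (1). It may choose $\hat r_i$ and $\pi_i$ from all labels seen before drawing $\xi_i$. It may also spend part of its budget on extra labels at any time.

**Proposition 6.1.** *In this model $n^*(\varepsilon)\le2\lceil\delta^2/\varepsilon^2\rceil$. Every pointwise procedure with risk at most $\varepsilon^2$ has budget at least $\min(n/8,\varepsilon^{-2})$.*

Taking $\delta=\varepsilon$ and $n$ large gives an unbounded gap. In this example the useful pairs are visible. Theorem 5.4 says that scouting finds sufficient pairs in every model.

## 7 Conclusion

**Limitations and Discussion.** Our constants are large and unoptimized, and we report no experiments. Each scouting round has order $n^2$ variables; we bound the number of rounds but do not analyze bit complexity. Efficiency is relative to the supplied model, and the target is defined on the pool. The lower bounds use real-valued labels, so they do not exclude further savings for binary labels. We make no claim for constraints on contrasts of three or more residuals.

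Within this scope, label-free scouting attains the label complexity of active inference up to a universal constant. It does so by sampling pairs, and larger clusters are never needed.

# Appendix

## A Algorithm

**Algorithm 1: Pair-ASI.** Input: predictions $f$, target $A$, reliability model, accuracy $\varepsilon$.

1. *Scouting.* Set $V=\varepsilon^{-2}\|A\|_F^2I$. Solve (2) and update $V\leftarrow(V+V^+)/2$ as long as this lowers $J^*$ by at least $1/2$.
2. *Attacking.* Form $W$, $g$ and $U$. Draw the sample of Fact 4.1 and $M$ indices with probabilities $\pi_e$. Label the points in the selected contrasts.
3. *Final estimation.* Fit $\hat z$ and return (4).

## B Proofs

### B.1 Proof of Proposition 5.1

With $L=W\Gamma W^\top$,
$$J(\Gamma,V)-\tfrac12d(\Gamma,V)=\operatorname{Tr}\varphi(L),\qquad \varphi(t)=\log(1+t)-\frac{t}{2(1+t)}.$$
Since $\varphi''(t)=-(1+t)^{-2}+(1+t)^{-3}\le0$, this is concave in $\Gamma$. Also $\Lambda=V^{-1}-V^{-1}(\Gamma+V^{-1})^{-1}V^{-1}$ is matrix concave in $\Gamma$. Hence $\Phi_V=\operatorname{Tr}\varphi(L)+\frac12\operatorname{Tr}(\Lambda V')$ is concave in $\Gamma$. It is also continuous, nonnegative and affine in $V'$. As $\mathcal G$ is compact, the minimax theorem gives a solution of (2).

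Every update lowers $J^*\ge0$ by at least $1/2$. The initial value is at most $n\log(1+\gamma\|A\|_F^2/\varepsilon^2)$, which bounds the number of rounds.

The function $J(\Gamma,\cdot)$ is concave with gradient $\Lambda$, so $J(\Gamma,(V+V^+)/2)\le\Phi_V(\Gamma,V^+)$. At termination, (2) therefore gives, for all $V'\in\mathcal V$,
$$\Phi_V(\hat\Gamma,V')\ge J^*\big((V+V^+)/2\big)-\tfrac12\ge J^*(V)-1.$$
Taking $V'=V$ gives (S1). Using $J(\hat\Gamma,V)\le J^*(V)$ gives (S2). ∎

### B.2 Proof of Theorem 5.2

**Lemma B.1.** *Assume (S1), and let $P$ be the projection onto $U_0^\perp$. Then $\dim U_0\le2d$, and $\operatorname{Tr}(PW\Gamma W^\top)\le14(d+1)$ for all $\Gamma\in\mathcal G$.*

*Proof.* Let $L=W\Gamma W^\top$, and let $\hat L=W\hat\Gamma W^\top$ have eigenvalues $t_j$. The first claim follows from $d=\sum_jt_j/(1+t_j)$.

Put $\eta=1/(d+1)$ and $N=I+(1-\eta)\hat L$. If $d>0$, then
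$$\log\det(I+\hat L)-\log\det N\le\sum_j\frac{\eta t_j}{1+(1-\eta)t_j}\le\frac{\eta d}{1-\eta}=1.$$
If $d=0$, the left side is zero. We have $N\preceq I+\hat L$, and $\det(I+Z)\ge1+\operatorname{Tr}Z$ for $Z\succeq0$. Therefore
$$J^*(V)\ge\log\det(N+\eta L)\ge J(\hat\Gamma,V)-1+\log\big(1+\eta\operatorname{Tr}[(I+\hat L)^{-1}L]\big).$$
By (S1), $\operatorname{Tr}[(I+\hat L)^{-1}L]\le(e^2-1)(d+1)\le7(d+1)$. Finally, $P\preceq2(I+\hat L)^{-1}$. ∎

We now prove the theorem. Since $\dim U\le2d+p$, the number of labels is at most
$$32(2d+p)+2M\le320(d+p+1).$$
Fix $r$ and condition on the first sample. By (3), the estimator (4) is unbiased, and its mean squared error is at most
$$\frac1M\sum_{e:\,g_e\ne0}\frac{\|g_e\|^2(z_e-\hat z_e)^2}{\pi_e}\le\frac{\varepsilon^2}{M}\|z-\hat z\|^2.$$
Under an admissible law, $\operatorname{dist}(z,U)\le\|PW\rho\|$. Fact 4.1 and Lemma B.1 give
$$\mathbb E\|z-\hat z\|^2\le126(d+1)\le M.\tag{5}$$
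Hence the risk is at most $\varepsilon^2$. ∎

### B.3 Proof of Theorem 5.3

Let $g$ now denote the column corresponding to $a$. Then $(g,a)$ lies in the kernel of $[W^\top,-I]$. By [20], every vector in a subspace is a sum of support-minimal nonzero vectors of that subspace, with no cancellation in any coordinate. Write $(g,a)=\sum_s(g^s,a^s)$ in this way.

Each $a^s$ is a pair contrast. Indeed, the support of $(g^s,a^s)$ is a minimal dependent set of columns. If these columns touch $v$ rows, there are at most $v+1$ of them. By minimality they connect those rows, so at least $v-1$ of them have two nonzero entries. Thus at most two are columns of $-I$.

Let $y_s=\langle a^s,r\rangle=\langle g^s,z\rangle$. Let $\hat y_s$ be $\langle g^s,\hat z\rangle$ clipped to $[-\|a^s\|_1,\|a^s\|_1]$, an interval that contains $y_s$. Put $\ell_s=\sum_e|g^s_e||g_e|$, so that $\sum_s\ell_s=\|g\|^2\le\varepsilon^2$. Draw $M$ independent indices with probabilities
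$$\pi_s=\frac{\ell_s}{2\|g\|^2}+\frac{\|a^s\|_1}{2\|a\|_1},$$
and record $Z=(y_s-\hat y_s)/\pi_s$ for each.

Given $r$ and $\hat z$, we have $\mathbb EZ=\langle a,r\rangle-\sum_s\hat y_s$ and $|Z|\le4\|a\|_1$. By Cauchy–Schwarz,
$$(y_s-\hat y_s)^2\le\ell_s\sum_{e:\,g_e\neq0}\frac{|g^s_e|}{|g_e|}(z_e-\hat z_e)^2,\qquad\text{so}\qquad \mathbb EZ^2\le2\varepsilon^2\|z-\hat z\|^2.$$

For independent copies of a variable with range $R$ and sample variance $\hat v$, the empirical Bernstein inequality [17, Theorem 4] gives, with probability at least $1-\alpha$,
$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{2\hat v\log(4/\alpha)}M}+\frac{7R\log(4/\alpha)}{3(M-1)}.$$
Use this half-width, with $R=8\|a\|_1$, around $\langle a,f\rangle+\sum_s\hat y_s+\bar Z$. Coverage follows. The width bound follows from (5) and Jensen's inequality. ∎

### B.4 Proof of Theorem 5.4

Let $F=\Lambda(\hat\Gamma,V)^{1/2}$, with columns $F_i$. Then
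$$FVF\preceq I,\qquad\sum_e\|Fb_e\|^2=d,\qquad\|Fb\|^2\le b^\top\hat\Gamma b\ \text{ for all }b.\tag{6}$$
Call a map $\chi$ on $\mathbb R^n$ *homogeneous* if $\chi(tx)=t\chi(x)$ for all real $t$. For $\chi$ with values in $\mathbb R^q$, write $\langle A,\chi\rangle=\sum_i\langle a_i,\chi(F_i)\rangle$.

For a pair contrast $b$ supported on $\{i,j\}$, put $x_b=b_iF_i$ and $y_b=-b_jF_j$. If its support is $\{i\}$, put $y_b=0$. Then $x_b-y_b=Fb$, and every homogeneous $\chi$ satisfies
$$\sum_ib_i\chi(F_i)=\chi(x_b)-\chi(y_b).\tag{7}$$
Write $x_e,y_e$ for the points attached to $b_e$. By (3), (7) and Cauchy–Schwarz,
$$|\langle A,\chi\rangle|\le\varepsilon\Big(\sum_e\|\chi(x_e)-\chi(y_e)\|^2\Big)^{1/2}.\tag{8}$$
We also use the identity
$$\|su-tv\|^2=(s-t)^2+st\|u-v\|^2\quad\text{for unit vectors }u,v.\tag{9}$$

The first lemma turns local optimality into a test function.

**Lemma B.2.** *There is a homogeneous 1-Lipschitz map $\phi:\mathbb R^n\to\mathbb R^q$ with $\langle A,\phi\rangle\ge\varepsilon(\sqrt{d/2}-1)$.*

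*Proof.* For $A'\in\mathbb R^{n\times q}$, let $T(A')$ be the infimum of $\sum_s\|w_s\|\|Fc_s\|$ over finite representations $A'=\sum_sc_sw_s^\top$, where the $c_s$ are pair contrasts and $w_s\in\mathbb R^q\setminus\{0\}$. This is a seminorm.

Take any such representation of $A$ and any $\eta>0$. Put $\sigma_s=\|Fc_s\|+\eta$ and $\Theta=\sum_s\|w_s\|\sigma_s$, and define
$$V'=\sum_s\mu_sc_sc_s^\top+\eta I,\qquad\mu_s=\frac{\Theta\|w_s\|}{\varepsilon^2\sigma_s}.$$
Let $W'$ have rows $\sqrt{\mu_s}\,c_s^\top$. Since $W'V'^{-1}W'^\top\preceq I$,
$$\operatorname{Tr}(A^\top V'^{-1}A)\le\sum_s\|w_s\|^2/\mu_s=\varepsilon^2.$$
Thus $V'\in\mathcal V$, and (S2) gives $d-2\le\Theta^2/\varepsilon^2+\eta\operatorname{Tr}F^2$. Letting $\eta\to0$ and taking the infimum over representations, we get $T(A)^2\ge\varepsilon^2(d-2)$.

By Hahn–Banach, some linear functional is bounded by $T$ and equals $T(A)$ at $A$. Its coefficients $\phi_1,\dots,\phi_n\in\mathbb R^q$ satisfy $\sum_i\langle a_i,\phi_i\rangle=T(A)$ and
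$$\|s\phi_i-t\phi_j\|\le\|sF_i-tF_j\|\quad\text{for all }i,j\text{ and all real }s,t.$$
So $tF_i\mapsto t\phi_i$ is well defined and 1-Lipschitz. By Kirszbraun's theorem [13], it extends to a 1-Lipschitz map $\phi^\circ:\mathbb R^n\to\mathbb R^q$.

On the unit sphere, let $o(u)=(\phi^\circ(u)-\phi^\circ(-u))/2$. This map is odd, 1-Lipschitz, and of norm at most one. Define $\phi(su)=s\,o(u)/\sqrt2$ for $s\ge0$. Then $\phi$ is homogeneous. For $s\ge t\ge0$, (9) gives
$$\|s\,o(u)-t\,o(v)\|\le(s-t)+t\|u-v\|\le\sqrt2\,\|su-tv\|,$$
so $\phi$ is 1-Lipschitz. Finally $\phi(F_i)=\phi_i/\sqrt2$, and hence $\langle A,\phi\rangle=T(A)/\sqrt2\ge\varepsilon(\sqrt{d/2}-1)$. ∎

Let $\nu_i$ be the sum of $\|Fb_e\|^2$ over the contrasts $b_e$ whose support contains $i$. By (6), $\sum_i\nu_i\le2d$. The next lemma spreads the directions of the $F_i$ while shrinking few dimensions.

**Lemma B.3.** *There is a symmetric $B$ with $0\preceq B\preceq I$ and $\|I-B\|_F^2\le d/8$ such that*
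$$\sum_i\nu_i\,u(F_i)u(F_i)^\top\preceq16I,$$
*where $u(x)=Bx/\|Bx\|$, and $u(x)=0$ if $Bx=0$.*

*Proof.* For $\eta>0$, minimize
$$\frac1{16}\sum_i\nu_i\log(\eta+F_i^\top NF_i)+\operatorname{Tr}N-\log\det N$$
over $N\succ0$. The first term is bounded below and the rest is coercive, so a minimizer exists. With $B_\eta=N^{1/2}$, stationarity reads
$$\frac1{16}\sum_i\nu_i\frac{B_\eta F_iF_i^\top B_\eta}{\eta+\|B_\eta F_i\|^2}=I-B_\eta^2.$$
Thus $B_\eta\preceq I$ and $\operatorname{Tr}(I-B_\eta^2)\le d/8$. Let $B$ be a limit point as $\eta\to0$. Dropping the terms with $BF_i=0$ and passing to the limit gives the matrix inequality. Also $(I-B)^2\preceq I-B^2$, which gives the Frobenius bound. ∎

We can now build the hard residual.

**Lemma B.4.** *There is a centered Gaussian vector $\rho$ with $\mathbb E[\rho^\top Q_k\rho]\le1$ for all $k$ such that, for every $S\subset\{1,\dots,n\}$,*
$$\operatorname{Tr}\operatorname{Cov}(A^\top\rho\mid\rho_S)\ \ge\ \frac{\varepsilon^2\big(\sqrt{d/8}-1-\sqrt{160|S|}\big)_+^2}{10\,(q+|S|)}.$$

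*Proof.* **Step 1: removing the low-dimensional part.** Define
$$\psi(x)=\phi(x)-\phi(x-Bx).$$
This map is homogeneous and 2-Lipschitz, and $\|\psi(x)\|\le\|Bx\|$. In particular, $u(x)$ is a unit vector wherever $\psi(x)\ne0$. Applying (9) to $Bx$ and $By$ gives
$$\|\psi(x)\|\,\|\psi(y)\|\,\|u(x)-u(y)\|^2\le\|x-y\|^2.\tag{10}$$
By (6) and Lemma B.3, $\sum_e\|(I-B)Fb_e\|^2\le\|I-B\|_F^2\le d/8$. Apply (8) to $x\mapsto\phi(x-Bx)$ and use Lemma B.2 to obtain
$$\langle A,\psi\rangle\ge\varepsilon\big(\sqrt{d/2}-1-\sqrt{d/8}\big)=\varepsilon\big(\sqrt{d/8}-1\big).\tag{11}$$

**Step 2: an admissible field.** Let $R(x)=I_q\otimes u(x)\in\mathbb R^{qn\times q}$. Let $\zeta\in\mathbb R^q$ and $G\in\mathbb R^{n\times qn}$ have independent standard normal entries, and set
$$Z(x)=\frac{\langle\zeta,\psi(x)\rangle+u(x)^\top G\,R(x)\psi(x)}{\sqrt{10}},\qquad\rho_i=Z(F_i).$$
The field $Z$ is homogeneous, because $u$ enters twice. Its covariance is $\langle\psi(x),\psi(y)\rangle(1+\langle u(x),u(y)\rangle^2)/10$. Hence
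$$10\,\mathbb E(Z(x)-Z(y))^2=2\|\psi(x)-\psi(y)\|^2+2\langle\psi(x),\psi(y)\rangle\big(1-\langle u(x),u(y)\rangle^2\big).$$
For unit vectors, $1-\langle u,v\rangle^2\le\|u-v\|^2$. So by (10), the right side is at most $10\|x-y\|^2$. By (7) and (6), every pair contrast satisfies $\mathbb E\langle b,\rho\rangle^2\le b^\top\hat\Gamma b$. Since $Q_k\in\mathcal P$,
$$\mathbb E[\rho^\top Q_k\rho]\le\operatorname{Tr}(Q_k\hat\Gamma)\le1.$$

**Step 3: an interpolant with little effect on the target.** Fix $S$. Let $\Pi$ be the orthogonal projection onto the span of $\{R(F_i)\psi(F_i):i\in S\}$, which has rank at most $|S|$. Define
$$h(x)=R(x)^\top\Pi R(x)\psi(x),\qquad\lambda(x)=\|\Pi R(x)\|_{\rm op}\le1.$$
Then $h$ is homogeneous, and $h(F_i)=\psi(F_i)$ for $i\in S$. Also $\lambda(0)=0$, and $\lambda(tx)=\lambda(x)$ for $t\ne0$. By Lemma B.3,
$$\sum_i\nu_i\lambda(F_i)^2\le\operatorname{Tr}\Big[\Pi\Big(I_q\otimes\sum_i\nu_iu(F_i)u(F_i)^\top\Big)\Big]\le16|S|.\tag{12}$$

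For any $x$ and $y$,
$$\|R(x)^\top\Pi R(x)-R(y)^\top\Pi R(y)\|_{\rm op}\le\|u(x)-u(y)\|\,(\lambda(x)+\lambda(y)).$$
Order the two points so that $\|\psi(y)\|\le\|\psi(x)\|$. Then (10) gives $\|\psi(y)\|\|u(x)-u(y)\|\le\|x-y\|$, and therefore
$$\begin{aligned}\|h(x)-h(y)\|&\le\lambda(x)^2\|\psi(x)-\psi(y)\|+(\lambda(x)+\lambda(y))\|x-y\|\\&\le(3\lambda(x)+\lambda(y))\|x-y\|.\end{aligned}$$
So $\|h(x)-h(y)\|^2\le10(\lambda(x)^2+\lambda(y)^2)\|x-y\|^2$ for all $x,y$. Summing over the contrasts and using (12),
$$\sum_e\|h(x_e)-h(y_e)\|^2\le10\sum_i\nu_i\lambda(F_i)^2\le160|S|.$$
Together with (8) and (11), this gives
$$\langle A,\psi-h\rangle\ge\varepsilon\big(\sqrt{d/8}-1-\sqrt{160|S|}\big).\tag{13}$$

**Step 4: directions that the labels miss.** The vector $\rho$ is linear in the standard Gaussian vector $\omega=(\zeta,G)$. Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^q$, and put
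$$\omega^l=\big(\mathbf e_l,\,-(\mathbf e_l^\top\otimes I_n)\Pi\big),\qquad\text{so that}\qquad\sum_l\|\omega^l\|^2=q+\|\Pi\|_F^2\le q+|S|.$$
At $\omega=\omega^l$, the value of $\rho_i$ is the $l$-th coordinate of $(\psi-h)(F_i)/\sqrt{10}$, which vanishes for $i\in S$. So $\omega^l$ is orthogonal to every linear form observed in $\rho_S$.

Let $m_l$ be the value of $(A^\top\rho)_l$ at $\omega^l$. The conditional variance of $(A^\top\rho)_l$ given $\rho_S$ is then at least $m_l^2/\|\omega^l\|^2$. Moreover $\sum_lm_l=\langle A,\psi-h\rangle/\sqrt{10}$. By Cauchy–Schwarz,
$$\operatorname{Tr}\operatorname{Cov}(A^\top\rho\mid\rho_S)\ge\frac{\langle A,\psi-h\rangle^2}{10(q+|S|)}.$$
Now apply (13). ∎

**Proof of the theorem.** Run any procedure with budget $n_b$ and risk at most $\varepsilon^2$ on $r=\rho$ from Lemma B.4. Let $S$ be the set it labels. Given its internal randomness, the event that it makes a particular sequence of queries and stops depends only on the queried values. The posterior law of $\rho$ is therefore the Gaussian law given $\rho_S$, with $S$ treated as fixed.

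The mean squared error is at least the expected trace of the posterior covariance. Lemma B.4, Cauchy–Schwarz and Jensen's inequality give
$$\varepsilon^2\ge\frac{\varepsilon^2\big(\sqrt{d/8}-1-\sqrt{160n_b}\big)_+^2}{10(q+n_b)}.$$
Hence
$$\sqrt{d/8}\le1+\sqrt{160n_b}+\sqrt{10(q+n_b)}\le17\sqrt{n_b+q},$$
so $d\le2312(n_b+q)$. Take the infimum over procedures and apply Theorem 5.2. ∎

### B.5 Proof of Corollary 5.5

Take any plan $V$, and let $\hat\Gamma$ maximize $J(\cdot,V)$. Then (S1) holds, and this is all that the proof of Theorem 5.2 uses. The upper bound follows.

For the lower bound, take the plan returned by scouting. For any $\Gamma\in\mathcal G$, put $L=W\Gamma W^\top$. Since $L(I+L)^{-1}$ is dominated by both $I$ and $L$, Lemma B.1 gives
$$d(\Gamma,V)\le\dim U_0+\operatorname{Tr}(PL)\le16d+14.$$
Now apply Theorem 5.4. ∎

### B.6 Proof of Theorem 5.6

Consider a procedure with budget $n_b$ and mean squared error at most $\varepsilon^2$ on the fixed class. We may assume $d\ge12000(n_b+q)$, since otherwise Theorem 5.2 suffices. Put $t=4\log(68K)$ and run the procedure on $r=\rho/\sqrt t$, with $\rho$ from Lemma B.4.

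With probability at least $1/2$ we have $|S|\le2n_b$. On that event, $1+\sqrt{160|S|}\le\frac12\sqrt{d/8}$. The posterior covariance of $\theta^*$ then has trace at least
$$v=\frac{\varepsilon^2d}{640\,t\,(n_b+q)}.$$
Any Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Paley–Zygmund inequality, applied under the posterior, gives
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge v/2\big)\ge\tfrac12\cdot\tfrac1{12}=\tfrac1{24}.$$

Each $\rho^\top Q_k\rho$ is a combination of $\chi^2_1$ variables with nonnegative weights of sum at most one. Hence $\mathbb E\exp(\rho^\top Q_k\rho/4)\le\sqrt2$. So $r$ leaves the fixed class with probability at most $\sqrt2Ke^{-t/4}\le1/48$.

With probability at least $1/48$, then, $r$ lies in the class and the squared error is at least $v/2$. It follows that $\varepsilon^2\ge v/96$, and so $d\le Ct(n_b+q)$. Apply Theorem 5.2. ∎

### B.7 Proof of Corollary 5.7

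The map $\Upsilon=H^{-1/2}\nabla\Psi$ is a bijection of $\mathbb R^q$, and
$$\|H^{1/2}(\theta-\theta')\|\le\|\Upsilon(\theta)-\Upsilon(\theta')\|\le\kappa\|H^{1/2}(\theta-\theta')\|.$$
Moreover $\Upsilon(\theta^*)=A^\top Y$ with $a_i=H^{-1/2}X_i/n$. So this linear target has $n^*(\kappa\varepsilon)\le n_b$. Run Pair-ASI for it at accuracy $\kappa\varepsilon$, with $M=\lceil126\kappa^2(d+1)\rceil$. The proof of Theorem 5.2 gives risk at most $\varepsilon^2$, and Theorem 5.4 bounds the number of labels. Apply $\Upsilon^{-1}$ to the output. ∎

### B.8 Proof of Proposition 6.1

The quantity $A^\top r$ is the average of $r_i-r_{i'}$ over twins. The trend contributes the same amount to each difference. Averaging over $M$ independent uniformly drawn twins therefore has risk at most $\delta^2/M$. This proves the first claim.

For a pointwise procedure and fixed $r$, the error of (1) is a sum of martingale differences. Its mean square is
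$$\frac4{n^2}\,\mathbb E\sum_j(r_j-\hat r_j)^2\Big(\frac1{\pi_j}-1\Big).$$
Give both members of each twin the same $N(0,1)$ residual, independently across twins. This law is admissible. Let $\mathcal I$ be the set of points visited while neither member of their twin has been labeled. For $j\in\mathcal I$, the conditional mean of $(r_j-\hat r_j)^2$ given the past is at least one.

We have $\mathbb E|\mathcal I|\ge n-2n_b$ and $\mathbb E\sum_{j\in\mathcal I}\pi_j\le n_b$. If $n_b\le n/8$, Cauchy–Schwarz bounds the risk below by
$$\frac4{n^2}\Big(\frac{(n-2n_b)^2}{n_b}-n\Big)\ge\frac9{4n_b}-\frac1{2n_b}>\frac1{n_b}.$$
So risk at most $\varepsilon^2$ requires $n_b\ge\min(n/8,\varepsilon^{-2})$. ∎
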